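# Client-Specific Adaptive Learning Rates Need a Critical Number of Clients: An Exact Speedup Law for Local Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, each client can adapt its learning rates to its own data. FedLALR does so with linear speedup, but its clients' rates merge as training proceeds. We determine the cost of rates that remain client-specific. We study Local Adam on random convex regression problems with nearly collinear features, where all clients have the same minimizer. We prove a sharp phase transition at $N_*=\rho^2\operatorname{tr}(H^{-1})/n$ clients. Here $H$ is the feature correlation matrix, $n$ is the number of feature vectors per client, and $\rho$ is the relative dispersion of the learning rates. Below $N_*$, the iterates converge to the minimizer with probability zero, from every initial point. Above $N_*$, the minimizer is locally attracting, and the asymptotic excess loss is proportional to $1/(N-N_*)$ with an explicit constant. The law holds for every fixed communication interval and all momentum parameters, whether optimizer states are kept, restarted or averaged. On the same problems, FedLALR converges globally and its asymptotic excess loss does not depend on $H$.

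## I. Introduction

Federated learning trains one model on data held by $N$ clients. To save communication, FedAvg [2] lets the clients take $K$ local steps between averages. The standard goal is *linear speedup*: $N$ clients should need $N$ times fewer steps each.

Adaptive optimizers such as Adam [3] complicate this goal. FedAdam [5] and local AMSGrad [6] give all clients the same learning rates. Other methods let each client compute its own [7]–[9]. Sun et al. [1] proved linear speedup for one such method, FedLALR. It synchronizes a running maximum of second moments, so the total disagreement between clients is bounded by the total growth of that maximum. The disagreement is therefore temporary. This leaves a basic question open: *what speedup is possible when the learning rates stay client-specific?*

Earlier work gives upper bounds with a disagreement term, or constructs bad instances. It does not say what happens on a typical instance. The known bias formula [7] also vanishes when the clients share a minimizer, which suggests that this case is harmless.

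We answer the question exactly for a random regression model with a shared minimizer. After $S$ steps per client, the excess loss of the averaged iterate is asymptotically of size

$$
\frac{\nu^2\operatorname{tr}(H^{-1})}{2\,(N-N_*)\,S}\quad\text{for Local Adam with }N>N_*,
\qquad
\frac{d}{2NS}\quad\text{for FedLALR}.
$$

Here $d$ is the dimension and $\nu\ge\rho>0$ is an explicit constant. For $N<N_*$, Local Adam does not converge to the minimizer.

The main difficulty is that the failure is invisible on average. The matrix governing the dynamics near the minimizer has, to leading order, a positive multiple of $H$ as its mean. However, each client rescales the coordinates differently, which moves part of its gradient from strongly curved directions into nearly flat ones. On the flat directions, the sum of these errors is a nonsymmetric Gaussian matrix. The threshold is the point where its spectrum overcomes the true curvature.

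Our contributions are as follows.

- We prove a sharp threshold in the number of clients for Local Adam on random problems. It covers all three usual ways of handling optimizer states. In particular, averaging the second moments does not remove it.
- We compute the asymptotic excess loss above the threshold. The speedup is linear in $N-N_*$.
- We show that FedLALR has no such threshold and that its excess loss is smaller by an unbounded factor. This gives a statistical reason for its synchronized running maximum.

## II. Related Work

**Adaptive SGD methods.** Reddi et al. [4] showed that Adam can fail on convex problems and introduced AMSGrad. Karimireddy et al. [14] gave least-squares problems on which signSGD fails. The closest classical result is due to Sethares et al. [15]. They showed that the signed-regressor LMS algorithm is unstable when the average of $\operatorname{sign}(a)a^\top$ has an eigenvalue with negative real part. Our matrix $J$ below is the analogue for Local Adam. Our main task is to determine when it is unstable for random data.

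**Federated optimization.** Chen, Li and Li [6] showed that unsynchronized AMSGrad diverges on a one-dimensional problem with nonconvex clients. Wang et al. [7] proved convergence to a biased point, assuming that the local updates are contractions. Mukherjee et al. [10] proved that client-specific *scalar* Polyak steps converge under interpolation. Cheng and Glasgow [9] analyzed clipped Local Adam with averaged states, for identical client distributions and with $\beta_2$ tending to one with the horizon. Recent work bounds the effect of mismatched preconditioners from above [11], [12], and studies how the mean and covariance of local updates change with the number of replicas [13]. None of these results gives a critical number of clients or an exact speedup.

**Random matrices and stochastic approximation.** Stability transitions of random linear systems go back to May [16]. We adapt the characteristic-polynomial method of Bordenave, Chafaï and García-Zelada [17]. We also use determinant concentration as in [18] and the negative second moment identity of [19]. Proposition 1 below is a version of the theorems of Pemantle [20] and of Polyak and Juditsky [21] for our algorithm. We prove the versions that we need.

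## III. Methodology

### A. Preliminary

We minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$. Client $i$ owns $n$ feature vectors $a_{i,1},\dots,a_{i,n}$. All $Nn$ vectors are drawn independently from $\mathcal N(0,H)$ before training. They are the rows of the *design* $A\in\mathbb R^{Nn\times d}$. A smaller $n$ makes the clients more heterogeneous.

At step $s$, client $i$ draws a uniform index $l_{s,i}\in[n]$ and uses the vector $a^s_i=a_{i,l_{s,i}}$. It observes the response $\langle a^s_i,x^*\rangle+\xi_{s,i}$, with fresh noise $\xi_{s,i}\sim\mathcal N(0,2/\pi)$. All draws are independent. The noise variance only fixes the unit of $x$. We use the absolute loss:

$$
f_i(x)=\frac1n\sum_{l=1}^n\mathbb E_\xi\big|\langle a_{i,l},x-x^*\rangle-\xi\big|,
\qquad
g_{s,i}=a^s_i\,\operatorname{sign}\big(\langle a^s_i,x_{s,i}-x^*\rangle-\xi_{s,i}\big).
$$

Given $A$, each $f_i$ is smooth and convex and is minimized at $x^*$. The stochastic gradients are unbiased and bounded, so the assumptions of [1] hold. Since $\mathbb E\operatorname{sign}(u-\xi)=u+O(|u|^3)$, the Hessian of $f$ at $x^*$ is $\hat H=A^\top A/(Nn)$.

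**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. Squares, roots and quotients of vectors are entrywise. We set $\bar x_s=\frac1N\sum_i x_{s,i}$ and $\hat x_S=\frac1S\sum_{s\le S}\bar x_s$. "With high probability" (w.h.p.) means with probability tending to one.

### B. Algorithms

Fix $K\ge1$, $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$ and $p\in(2/3,1)$. The base learning rate is $\alpha_s=\alpha s^{-p}$.

**Algorithm 1 (Local Adam).** Start from $x_{1,i}=x_1$ and $m_0=v_0=0$. For $s=1,2,\dots$, compute

$$
\begin{aligned}
m_s&=\beta_1\Pi_s m_{s-1}+(1-\beta_1)g_s, &
v_s&=\beta_2\Pi_s v_{s-1}+(1-\beta_2)g_s^2,\\
\eta_{s,i}&=1/(\sqrt{v_{s,i}}+\epsilon), &
x_{s+1,i}&=x_{s,i}-\alpha_s\,\eta_{s,i}\odot m_{s,i}.
\end{aligned}
$$

If $K$ divides $s$, replace every $x_{s+1,i}$ by $\bar x_{s+1}$.

The $N\times N$ matrix $\Pi_s$ acts on the client index. It is the identity except at the first step of a round. There it is $I$ for *kept* states [8], $0$ for *restarted* states [7], or $\frac1N\mathbf 1\mathbf 1^\top$ for *averaged* states [9].

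**FedLALR** [1] also averages the momentum. It uses $\eta_{s,i}=1/\sqrt{\hat v_{s,i}}$, where $\hat v$ is a running maximum of $v$, initialized at $\epsilon^2$. Each round starts with both $v$ and $\hat v$ equal to the clients' average $\hat v$.

### C. Dispersion of the learning rates

Momentum spreads each gradient over later steps. The total weight of $g_{s,i}$ is the $i$-th component of

$$
\omega_s=(1-\beta_1)\sum_{u\ge0}\beta_1^u\,\Pi_{s+1}\cdots\Pi_{s+u}\,\eta_{s+u}.
\tag{1}
$$

Because $g_{s,i}^2=(a^s_i)^2$, these weights depend on the design and the indices, but not on the iterates.

To define stationary weights for Local Adam, extend the indices to all integer times and place time $0$ uniformly within its round. Let $\iota$ denote the indices together with this position. Set

$$
J=\frac1N\sum_i\mathbb E_\iota\big[(\omega_{0,i}\odot a^0_i)\,(a^0_i)^\top\big],
\qquad
\Gamma=\frac1N\sum_i\mathbb E_\iota\big[(\omega_{0,i}\odot a^0_i)(\omega_{0,i}\odot a^0_i)^\top\big].
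\tag{2}
$$

Now consider one client and one coordinate. Let $a\in\mathbb R^n$ list that client's values of the coordinate, and let $l$ be its index at time $0$.

- For kept or restarted states, the stationary weight is a function $\omega^\circ(a,\iota)$.
- For averaged states, let $\omega^\circ(a,\iota)$ be its many-client limit. That is, start every round from $v=1$, and replace each client average in (1) by its expectation over the indices and standard Gaussian data.

With $a\sim\mathcal N(0,I_n)$ independent of $\iota$, define

$$
c=\mathbb E[a_l^2\omega^\circ],\qquad
\rho^2=\frac{\mathbb E\big[a_l^2\,(\mathbb E[\omega^\circ\mid a,l]-c)^2\big]}{c^2},\qquad
\nu^2=\frac{\mathbb E\big[a_l^2\,(\omega^\circ-\mathbb E[a_l^2\omega^\circ\mid\iota])^2\big]}{c^2}.
\tag{3}
$$

Thus $\rho$ is the coefficient of variation of the time-averaged learning rate, with samples weighted by $a_l^2$. The constant $\nu$ also counts fluctuations in time. Both depend only on $n,K,\beta_1,\beta_2,\epsilon$ and the handling of states. Lemma 1 shows that $0<\rho\le\nu$.

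**Remark 1.** For kept states, letting $\beta_2\to1$ and then $\epsilon\to0$ gives $\omega^\circ=\sqrt n/\|a\|$. Then $\rho^2=\nu^2=n/(\mathbb E\|a\|)^2-1$, which is about $1/(2n)$. For averaged states, $|v-1|\le K(1-\beta_2)(1+\|a\|^2)$, so $\rho=O(K(1-\beta_2))$ for fixed $n$ and $\epsilon$. Averaging can therefore make $\rho$ small, but never zero.

## IV. Convergence Analysis

### A. Assumptions

We consider a sequence of problems with $d\to\infty$. The parameters $n,K,\beta_1,\beta_2,\epsilon,p$ and a constant $L\ge1$ are fixed.

**Assumption 1 (Collinearity).** $H$ has unit diagonal. It has $r$ eigenvalues in $[\delta^2,L\delta^2]$, and the others are at least $1/L$.

**Assumption 2 (Weak pairwise correlation).** $\mu:=\max_j\sum_{j'\ne j}|H_{jj'}|^3\to0$.

**Assumption 3 (Scaling).** $r\to\infty$, $\delta\le d^{-3}$ and $N\ge d^{10}$.

An example is the factor model $H=(1-\delta^2)H_0+\delta^2I$, where $H_0$ is the Gram matrix of $d$ random unit vectors in $\mathbb R^{d/2}$. It satisfies Assumptions 1 and 2 w.h.p. We have not optimized the exponents in Assumption 3.

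### B. The critical number of clients

For a fixed design, we use the following terms.

- $x^*$ is **repelling** if $\mathbb P(\bar x_s\to x^*)=0$ for every $\alpha>0$ and every $x_1$.
- $x^*$ is **attracting with risk $\mathcal R$** if two conditions hold. First, $\mathbb P(\bar x_s\to x^*)\to1$ as $(\alpha,x_1)\to(0,x^*)$. Second, conditionally on $\bar x_s\to x^*$, the variable $S\,(f(\hat x_S)-f(x^*))$ converges in law to a variable with mean $\mathcal R$.

**Theorem 1 (Speedup law).** *Let Assumptions 1–3 hold. Run Local Adam with kept, restarted or averaged states. Fix $\gamma\in(0,1)$ and set*

$$
N_*=\frac{\rho^2}{n}\operatorname{tr}(H^{-1}).
$$

*The following statements hold w.h.p. over the design.*

*(i) If $N\le(1-\gamma)N_*$, then $x^*$ is repelling.*

*(ii) If $N\ge(1+\gamma)N_*$, then $x^*$ is attracting with risk*

$$
\mathcal R=(1+o_P(1))\,\frac{\nu^2\operatorname{tr}(H^{-1})}{2\,(N-N_*)}.
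$$

Since $N_*$ is of order $r/\delta^2$, both cases occur once $\delta\le d^{-5}$. The quantity $\operatorname{tr}(H^{-1})$ is the sum of the features' variance inflation factors, the usual measure of collinearity in regression.

The proof uses the following criterion.

**Proposition 1 (Fixed design).** *Suppose that $J$ has no eigenvalue on the imaginary axis. If some eigenvalue has negative real part, then $x^*$ is repelling. Otherwise $x^*$ is attracting with risk*

$$
\mathcal R=\frac1{2N}\operatorname{tr}\big(\hat HJ^{-1}\Gamma J^{-\top}\big).
$$

### C. Synchronized running maximum

**Theorem 2 (FedLALR).** *Let $A$ have rank $d$. For every $\alpha>0$ and every $x_1$, FedLALR with base rate $\alpha_s$ satisfies $\bar x_s\to x^*$ almost surely. Its risk is $d/(2N)$.*

**Corollary 1 (Cost of client-specific rates).** *In case (ii) of Theorem 1,*

$$
\frac{\mathcal R_{\rm Local\ Adam}}{\mathcal R_{\rm FedLALR}}
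=(1+o_P(1))\;\nu^2\cdot\frac{\operatorname{tr}(H^{-1})}{d}\cdot\frac{N}{N-N_*},
$$

*which tends to infinity.*

**Remark 2.** The failure in Theorem 1 is not caused by client drift or large steps. It occurs with $K=1$, with averaged states, and with arbitrarily small $\alpha$.

**Remark 3 (Scope).** Theorem 1 describes the dynamics near $x^*$. It does not assert global convergence above $N_*$, and it does not say where the iterates go below $N_*$. The proof uses the absolute loss, for which squared gradients do not depend on the iterate.

## V. Conclusion

We found the exact cost of persistent client-specific learning rates in a random regression model. Local Adam needs $N_*=\rho^2\operatorname{tr}(H^{-1})/n$ clients before the common minimizer becomes stable, and its speedup is then linear in $N-N_*$. Averaging optimizer states can lower this threshold. The synchronized running maximum of FedLALR removes it, because it makes the rates agree in the limit. Extending the law to other losses, and to $Nn$ proportional to $d$, remains open.

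## References

[1] H. Sun, L. Shen, S. Chen, J. Sun, J. Li, G. Sun, D. Tao, "FedLALR: Client-specific adaptive learning rates achieve linear speedup for non-IID data," arXiv:2309.09719.

[2] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] D. Kingma, J. Ba, "Adam: A method for stochastic optimization," ICLR, 2015.

[4] S. Reddi, S. Kale, S. Kumar, "On the convergence of Adam and beyond," ICLR, 2018.

[5] S. Reddi et al., "Adaptive federated optimization," ICLR, 2021.

[6] X. Chen, X. Li, P. Li, "Toward communication efficient adaptive gradient method," arXiv:2109.05109.

[7] J. Wang et al., "Local adaptivity in federated learning: Convergence and consistency," arXiv:2106.02305.

[8] A. Douillard et al., "DiLoCo: Distributed low-communication training of language models," arXiv:2311.08105.

[9] Z. Cheng, M. Glasgow, "Convergence of distributed adaptive optimization with local updates," arXiv:2409.13155.

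[10] S. Mukherjee, N. Loizou, S. Stich, "Locally adaptive federated learning," arXiv:2307.06306.

[11] J. Liu et al., "Taming preconditioner drift: Unlocking the potential of preconditioned optimizers for federated learning on non-IID data," arXiv:2602.19271.

[12] J. Liu, "FedMIX-P: Mixing local and global preconditioners for federated vision and language model training," arXiv:2610.01515.

[13] E. Belilovsky, S. Horoi, E. Oyallon, B. Thérien, "How inner optimizers shape replica scaling," arXiv:2610.19064.

[14] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," ICML, 2019.

[15] W. Sethares, I. Mareels, B. Anderson, C. Johnson, R. Bitmead, "Excitation conditions for signed regressor least mean squares adaptation," IEEE Trans. Circuits Syst., 1988.

[16] R. May, "Will a large complex system be stable?" Nature, 1972.

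[17] C. Bordenave, D. Chafaï, D. García-Zelada, "Convergence of the spectral radius of a random matrix through its characteristic polynomial," Probab. Theory Relat. Fields, 2022.

[18] G. Ben Arous, P. Bourgade, B. McKenna, "Exponential growth of random determinants beyond invariance," Probab. Math. Phys., 2022.

[19] T. Tao, V. Vu, "Random matrices: Universality of ESDs and the circular law," Ann. Probab., 2010.

[20] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," Ann. Probab., 1990.

[21] B. Polyak, A. Juditsky, "Acceleration of stochastic approximation by averaging," SIAM J. Control Optim., 1992.

[22] H. Robbins, D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971.

[23] G. W. Stewart, "Error and perturbation bounds for subspaces associated with certain eigenvalue problems," SIAM Review, 1973.

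## Appendix 1: Proof of Theorem 1

We reduce $J$ to a Gaussian matrix and then apply the technical lemmas in Part D. Appendix 2 proves Proposition 1, and Appendix 3 proves Theorem 2.

Let $[U,V]$ be an orthonormal eigenbasis of $H$, where $V$ holds the $r$ small eigenvalues. Then $HV=\delta^2V\Lambda$, with $\Lambda$ diagonal and $I\preceq\Lambda\preceq LI$. Write

$$
A=A_0+\delta W\Lambda^{1/2}V^\top,\qquad A_0=AUU^\top .
$$

The $Nn\times r$ matrix $W$ is standard Gaussian and independent of $A_0$.

Define $\Psi:\mathbb R^n\to\mathbb R^n$ by $\Psi_l(a)=a_l\,\mathbb E[\omega^\circ\mid a,l]$. Let $\Psi(A)$ be the result of applying $\Psi$ to each client's part of each column $A^j$. By Lemma 1(ii) and (iii),

$$
\|\Psi(a)-\Psi(a')\|\le C(1+\|a\|)\|a-a'\|,\qquad
J=\frac{(\Psi(A)+\Delta)^\top A}{Nn}.
\tag{4}
$$

Here column $\Delta^j$ is a function of $A^j$ alone, and $\mathbb E\|\Delta^j\|^2=O(1)$.

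### A. First and second moments

Since $\mathbb E[A^{j'}\mid A^j]=H_{jj'}A^j$, we have the Bussgang-type identity

$$
\mathbb E\,\Psi(A)^\top A/(Nn)=cH.
\tag{5}
$$

Let $\phi$ be an odd, square-integrable function on $\mathbb R^n$. Let $b_k$ be the squared norm of its Hermite component of degree $k$. If $a^j$ denotes one client's part of $A^j$, Mehler's formula gives

$$
\mathbb E\langle\phi(a^j),\phi(a^{j'})\rangle=\sum_{k\text{ odd}}b_kH_{jj'}^k .
$$

As a matrix in $(j,j')$, this equals $b_1H+(\sum_{k\ge3}b_k)(I+E)$ with $\|E\|\le\mu$.

For $\phi=\Psi/\sqrt n$, the degree-one component is $ca/\sqrt n$. This follows from the evenness of $\omega^\circ$ and the symmetry of the indices. Hence $\sum_{k\ge3}b_k=c^2\rho^2$.

For $\phi(a)=a_l\omega^\circ(a,\iota)$ with $\iota$ fixed, the degree-one component is $\mathbb E[a_l^2\omega^\circ\mid\iota]\,a_l$. Hence $\sum_{k\ge3}b_k$ has mean $c^2\nu^2$ over $\iota$.

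Averaging over independent clients causes an $L^1$ error $O(N^{-1/2})$ in each entry. So does replacing the true weights by $\omega^\circ$. By (4), replacing $A$ by $A_0$ costs $O(\delta)$ in each entry. Since $d(\delta+N^{-1/2})\to0$ and $\|V^\top HV\|\to0$, we obtain, in operator norm,

$$
\hat\Sigma:=\frac{V^\top\Psi(A_0)^\top\Psi(A_0)V}{c^2Nn}=\rho^2I+o_P(1),
\qquad V^\top\Gamma V=c^2\nu^2I+o_P(1).
\tag{6}
$$

Entrywise second moments, together with (4) and (5), also give

$$
\|J-cH\|=O_P(d/\sqrt N),\qquad
\|H^{-1/2}\hat HH^{-1/2}-I\|=o_P(1),\qquad \operatorname{tr}\Gamma=O_P(d).
\tag{7}
$$

### B. The flat directions

We need a finer estimate of $JV$. Let $u$ be a column of $V$. Gaussian regression gives $Au=(Hu)_jA^j+\zeta$. Here $\zeta$ is independent of $A^j$ and has independent centered entries of variance at most $L\delta^2$. Therefore

$$
\mathbb E\,\frac{|\langle\Delta^j,Au\rangle|}{Nn}=O\Big(\frac{\delta^2}{\sqrt N}+\frac\delta N\Big).
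$$

Next, $\Psi(A)^\top AV=\delta\,\Psi(A)^\top W\Lambda^{1/2}$, and

$$
\Psi(A)^\top W=\Psi(A_0)^\top W+(\Psi(A)-\Psi(A_0))^\top W .
$$

The first term has mean zero. Each entry of the second is a sum of $N$ independent terms of $L^2$ norm $O(\delta)$. It therefore deviates from its mean by $O(\delta\sqrt N)$ in $L^2$. That mean is determined by (5). Consequently,

$$
JV=c\delta^2V\Lambda+\frac{\delta}{Nn}\Psi(A_0)^\top W\Lambda^{1/2}
+O_P\Big(\frac d{\sqrt N}\Big(\delta^2+\frac\delta{\sqrt N}\Big)\Big).
\tag{8}
$$

Given $A_0$, we can write $V^\top\Psi(A_0)^\top W=c\sqrt{Nn}\,\hat\Sigma^{1/2}G$, where $G$ is an $r\times r$ standard Gaussian matrix. Define

$$
h=\delta\sqrt{\frac{\operatorname{tr}(\hat\Sigma\Lambda^{-1})}{Nn}},\qquad
t=\frac{\delta^2}h,\qquad
\Sigma=\frac{r\,\hat\Sigma}{\operatorname{tr}(\hat\Sigma\Lambda^{-1})},\qquad
M=t\Lambda+\frac{\Sigma^{1/2}G\Lambda^{1/2}}{\sqrt r}.
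$$

We have $\operatorname{tr}(H^{-1})=(1+o(1))\,\delta^{-2}\operatorname{tr}\Lambda^{-1}$. So (6) gives

$$
t^2=(1+o_P(1))\,N/N_* .
\tag{9}
$$

W.h.p., $\Sigma$ and $\Sigma^{-1}$ are bounded and $h\asymp\delta\sqrt{r/N}$. Put $\bar h=h+\delta^2=h(1+t)$. The middle term in (8) has Frobenius norm $O_P(\sqrt d\,h)$. Since $N\ge d^{10}$, the blocks of $J$ in the basis $[U,V]$ satisfy

$$
\begin{aligned}
J_{UU}&=cU^\top HU+O_P(d^{-4}), & J_{UV}&=O_P(\sqrt d\,\bar h),\\
J_{VU}&=O_P(d^{-4}), & J_{VV}&=chM+O_P(d^{-4}\bar h).
\end{aligned}
\tag{10}
$$

### C. Spectrum and risk

We separate the two blocks as in [23]. Consider the map

$$
F\mapsto J_{UU}^{-1}\big(FJ_{VU}F+FJ_{VV}-J_{UV}\big).
$$

We have $\|J_{UU}^{-1}\|=O_P(1)$, while $\|J_{VV}\|$ and $\|J_{VU}\|\|J_{UV}\|$ are $o_P(1)$. So w.h.p. the map is a contraction of the ball of radius $2\|J_{UU}^{-1}\|\|J_{UV}\|$. For its fixed point $F$, the range of $UF+V$ is invariant under $J$. Thus $J$ is similar to a block triangular matrix with diagonal blocks

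$$
J_{UU}-FJ_{VU}\qquad\text{and}\qquad J_{VV}+J_{VU}F=:ch\tilde M .
$$

The first block is $cU^\top HU+o_P(1)$, so its eigenvalues have positive real part w.h.p. For the second, (10) gives $\|\tilde M-M\|=O_P((1+t)d^{-7/2})$.

Apply Lemma 3 conditionally on $A_0$, using (9). In case (i), $J$ has an eigenvalue with negative real part w.h.p. In case (ii), all its eigenvalues have positive real part w.h.p. Lemma 1(iv) and Proposition 1 now show that $x^*$ is repelling in case (i) and attracting in case (ii).

It remains to compute the risk in case (ii), where $\bar h\asymp\delta^2$. In the basis $[U,V]$, write $J=\mathcal J\operatorname{diag}(I,\delta^2I)$ and set

$$
\mathcal J_0=\begin{pmatrix}J_{UU}&\delta^{-2}J_{UV}\\0&cM/t\end{pmatrix}.
$$

By (10), $\|\mathcal J-\mathcal J_0\|=O_P(d^{-4})$. Lemma 3 gives $\|tM^{-1}\|=O_P(\sqrt r)$. Hence $\|\mathcal J_0^{-1}\|=O_P(d)$ and $\|\mathcal J^{-1}-\mathcal J_0^{-1}\|=O_P(d^{-2})$. Now

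$$
\delta H^{1/2}J^{-1}=\operatorname{diag}\big(\delta(U^\top HU)^{1/2},\,\Lambda^{1/2}\big)\,\mathcal J^{-1}.
$$

The upper block row has norm $O_P(\delta d^{3/2})=O_P(d^{-3/2})$. Since $\|\Gamma^{1/2}\|_F=O_P(\sqrt d)$,

$$
\delta\,\|H^{1/2}J^{-1}\Gamma^{1/2}\|_F=\frac tc\,\|\Lambda^{1/2}M^{-1}V^\top\Gamma^{1/2}\|_F+o_P(1).
$$

By (6), (7) and Lemma 3(ii),

$$
2N\mathcal R=(1+o_P(1))\,\nu^2\,\frac{\operatorname{tr}\Lambda^{-1}}{\delta^2}\cdot\frac{t^2}{t^2-1}.
$$

Substituting (9) completes the proof. ∎

### D. Technical Lemmas

For the actual run, let

$$
J_s=\frac1N\sum_i(\omega_{s,i}\odot a_i^s)(a_i^s)^\top,\qquad
\Gamma_s=\frac1N\sum_i(\omega_{s,i}\odot a_i^s)(\omega_{s,i}\odot a_i^s)^\top .
$$

**Lemma 1 (Weights).** *Each version of Local Adam has the following properties.*

*(i) For fixed $A$, almost surely $\sum_{u\le s}(J_u-J)$ and $\sum_{u\le s}(\Gamma_u-\Gamma)$ are $O(\sqrt s\log s)$.*

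*(ii) The weight $\omega^\circ$ lies in $(0,1/\epsilon]$, is $\epsilon^{-2}$-Lipschitz in $a$, and is even in each entry of $a$. Moreover, $0<\rho\le\nu$.*

*(iii) For a standard Gaussian column, the stationary weight differs from $\omega^\circ$ by $O(N^{-1/2})$ in $L^4$.*

*(iv) If $Nn\ge d$, then for almost every design, $J$ has no eigenvalue on the imaginary axis.*

*Proof.* (i) Use $|\sqrt v-\sqrt{v'}|\le\sqrt{|v-v'|}$ and (1). Changing the indices at time $u'$ changes $J_u$ and $\Gamma_u$ by at most $C\beta^{|u-u'|}$, for some $\beta<1$. Their expectations approach the stationary $K$-periodic values geometrically. For a sum up to time $s$, the squared influences of all times add up to $O(s)$. McDiarmid's inequality and the Borel–Cantelli lemma give the claim.

(ii) Each data-dependent rate in $\omega^\circ$ has the form

$$
\Big(\big(\pi_0+\textstyle\sum_{l'}\pi_{l'}a_{l'}^2\big)^{1/2}+\epsilon\Big)^{-1}.
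$$

The coefficients are nonnegative, depend only on $\iota$, and have sum at most one. This proves the first sentence.

At time $0$ we have $\pi_l\ge1-\beta_2$. So $\mathbb E[\omega^\circ\mid a,l]$ is strictly decreasing in $|a_l|$, and $\rho>0$. By symmetry of the indices, $\mathbb E[a_l^2\omega^\circ\mid l]=c$. Jensen's inequality given $(a,l)$ then yields $\rho\le\nu$.

(iii) Only averaged states need proof. Given $\iota$, a broadcast second moment has the form $\bar v=\frac1N\sum_i\sum_l\pi_{il}a_{il}^2$, where each $\pi_i$ is a probability vector. Hence $\bar v-1$ is $O(N^{-1/2})$ in $L^4$.

Replacing $\bar v$ by $1$ changes each rate in the following round by at most $\epsilon^{-2}|\bar v-1|$. After this replacement, the clients' rates at a given position in a round are bounded, independent and identically distributed. Their average is within $O(N^{-1/2})$ of its mean in $L^4$. Summing the geometric series (1) proves the claim.

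(iv) Consider an open orthant in the space of designs. Near any of its points, the rates extend holomorphically to the region where all squared entries have positive real part. They remain bounded by $1/\epsilon$ there. So $J$ is real analytic on the orthant, and it is continuous on the closure.

The product $\prod_{j,j'}(\lambda_j+\lambda_{j'})$ over the eigenvalues of $J$ is a polynomial in $J$. It vanishes if an eigenvalue lies on the imaginary axis. The closure of each orthant contains a design whose first $d$ rows are the coordinate vectors, up to sign, and whose other rows vanish. For that design, $J$ is diagonal and positive. The product is therefore a nonzero analytic function on each orthant, so its zero set is null. ∎

**Lemma 2 (Characteristic polynomial).** *Let $r\to\infty$, and let $B(z)$ be deterministic $r\times r$ matrices, holomorphic on a domain $\Omega$. Suppose that $\|B\|$ and $\|B^{-1}\|$ are locally bounded uniformly in $r$, and that $\|B(z)\|_F^2\le\theta r$. Put*

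$$
X(z)=B(z)G/\sqrt r,\qquad q(z,w)=\det(I+wX(z)).
$$

*On every compact subset of $\Omega\times\{|w|^2\theta<1\}$, the suprema of $|q|$, of $1/|q|$ and of $r^{-1/2}\|(I+wX)^{-1}\|_F$ are $O_P(1)$.*

*Proof.* Write $q=\sum_kw^kq_k$. By the Cauchy–Binet formula,

$$
q_k=r^{-k/2}\sum_{|P|=|P'|=k}\det B_{PP'}\,\det G_{P'P}.
$$

Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!$. Let $e_k$ be the $k$-th elementary symmetric function of the eigenvalues. For every matrix $B$,

$$
\mathbb E|q|^2=\sum_k|w|^{2k}\,\mathbb E|q_k|^2,\qquad
\mathbb E|q_k|^2=\frac{k!\,e_k(B^*B)}{r^k}\le\Big(\frac{\|B\|_F^2}r\Big)^k .
\tag{11}
$$

The mean value inequality now bounds $\mathbb E\sup|q|^2$ on compact sets. By Montel's theorem, $q$ is tight in the space of holomorphic functions.

Next we bound $\tau_k=\operatorname{tr}X^k$. Expand $\mathbb E|\tau_k|^2$ by Wick's formula. Each pairing of the $2k$ factors $G$ contributes $r^{-k}$ times a product of traces, one for each closed loop of factors $B$ or $\bar B$.

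Each such factor joins a column index of $G$ to a row index. So all loops have even length, and there are at most $k$ of them. Every loop contributes $O_k(r)$, and a loop of length two contributes at most $\theta r$ in modulus.

A pairing has $k$ loops only if it is invariant under shifting both traces cyclically by one place. There are $k$ such pairings between the two traces, and at most one that stays within each trace. Thus

$$
\mathbb E|\tau_k|^2\le(k+1)\theta^k+O_k(1/r).
$$

Let $q^\infty$ be any subsequential limit in law of $q$. By Newton's identities, the $\tau_k$ converge jointly with $q$ to holomorphic functions $\tau_k^\infty$. Fatou's lemma gives $\mathbb E|\tau_k^\infty(z)|^2\le(k+1)\theta^k$. Hence the series $\sum_k(-1)^{k-1}w^k\tau_k^\infty/k$ converges locally uniformly almost surely. Its exponential has the same Taylor coefficients in $w$ as $q^\infty$. So $q^\infty$ has no zeros, which proves the claim for $1/|q|$.

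Finally, the gradient of $q$ with respect to $G$ is the transpose of $w\,q\,(I+wX)^{-1}B/\sqrt r$. Each $q_k$ is multilinear and homogeneous of degree $k$ in $G$. Therefore

$$
\frac1r\,\mathbb E\big\|q\,(I+wX)^{-1}B\big\|_F^2=\sum_{k\ge1}k|w|^{2k-2}\,\mathbb E|q_k|^2 .
$$

The right side is locally bounded, and the matrix on the left is holomorphic. The mean value inequality and the bounds on $1/|q|$ and $B^{-1}$ give the last claim. ∎

**Lemma 3 (Threshold).** *Let $r\to\infty$. Let $\Lambda$ be diagonal with $I\preceq\Lambda\preceq LI$. Let $\Sigma\succ0$ have bounded norm and bounded inverse, with $\operatorname{tr}(\Sigma\Lambda^{-1})=r$. For $t=t_r>0$, put*

$$
M=t\Lambda+\Sigma^{1/2}G\Lambda^{1/2}/\sqrt r .
$$

*Let $\tilde M$ be any random matrix with $\|\tilde M-M\|\le(1+t)r^{-3}$ w.h.p. Fix $\gamma\in(0,1)$.*

*(i) If $t\le1-\gamma$, then w.h.p. $\tilde M$ has an eigenvalue with negative real part.*

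*(ii) If $t\ge1+\gamma$, then w.h.p. all eigenvalues of $\tilde M$ have positive real part, and*

$$
\|\Lambda^{1/2}M^{-1}\|_F^2=(1+o_P(1))\,\frac{\operatorname{tr}\Lambda^{-1}}{t^2-1}.
$$

*Proof.* We use throughout that $\|G\|\le3\sqrt r$ w.h.p.

**Part (ii).** Take $B(z)=\Lambda^{1/2}(\Lambda-z)^{-1}\Sigma^{1/2}$ on $\Omega=\{\operatorname{Re}z<\gamma/4\}$, and set $w=1/t$. Then

$$
M/t-z=(\Lambda-z)\Lambda^{-1/2}\,(I+wX(z))\,\Lambda^{1/2},
\qquad
\|B(z)\|_F^2=\sum_j\frac{\Sigma_{jj}\Lambda_{jj}}{|\Lambda_{jj}-z|^2}\le\frac r{(1-\gamma/4)^2}.
$$

Fix $w_0$ with $(1+\gamma)^{-1}<w_0<1-\gamma/4$. Lemma 2 applies on $|w|\le w_0$. It gives $\|(M/t-z)^{-1}\|=O_P(\sqrt r)$, uniformly on bounded subsets of $\{\operatorname{Re}z\le0\}$. W.h.p., $\tilde M/t$ has bounded norm and lies within $2r^{-3}$ of $M/t$. So it has no eigenvalue in that half-plane.

Now let $X=X(0)$ and $B=B(0)$, so that $\|B\|_F^2=r$. We have

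$$
t\Lambda^{1/2}M^{-1}=(I+wX)^{-1}\Lambda^{-1/2}.
$$

Cauchy's estimate on the circle of radius $w_0$ gives $\|X^k\|_F\le O_P(\sqrt r)\,w_0^{-k}$, uniformly in $k$. This controls the tail of the Neumann series. It therefore suffices to prove, for fixed $k$ and $k'$, that

$$
\operatorname{tr}\big(X^k\Lambda^{-1}(X^\top)^{k'}\big)=\mathbf 1_{k=k'}\operatorname{tr}\Lambda^{-1}+o_P(r).
\tag{12}
$$

The Gaussian Poincaré inequality shows that the left side has variance $O(1)$. For its mean we use Wick's formula again. If exactly one of $k,k'$ is zero, all loops have even length and the mean is $O(1)$.

Let $k,k'\ge1$. Only the factors $\Lambda^{-1}$ and $B^\top B$ can form loops of length one. So there are at most $(k+k')/2+1$ loops. Equality requires both of these loops, with all others of length two. That forces $k=k'$ and the nested pairing, which contributes $r^{-k}\|B\|_F^{2k}\operatorname{tr}\Lambda^{-1}=\operatorname{tr}\Lambda^{-1}$. The other pairings contribute $O(1)$.

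This proves (12). The identity $t^{-2}\sum_{k\ge0}w^{2k}=1/(t^2-1)$ finishes part (ii).

**Part (i).** Now take $B(z)=\Lambda^{1/2}(t\Lambda-z)^{-1}\Sigma^{1/2}$ for $\operatorname{Re}z<0$. Then

$$
q(z,1)=\frac{\det(M-z)}{\det(t\Lambda-z)}.
$$

We show that this ratio is exponentially large at $z_0=-\gamma/2$, and then deduce that an unstable eigenvalue exists.

*Second moment.* Let $B=B(z_0)$. Since $t\Lambda-z_0\preceq(1-\gamma/2)\Lambda$, the eigenvalues $\lambda_j$ of $B^\top B$ have mean at least $(1-\gamma/2)^{-2}>1$. They are also bounded. By (11),

$$
\mathbb E\,q(z_0,1)^2=r\int_0^\infty e^{-ry}\prod_j(1+y\lambda_j)\,dy\ \ge\ e^{2c_1r}
$$

for some $c_1>0$ and all large $r$. The inequality follows from $\log(1+x)\ge x-x^2/2$, applied on a fixed interval of small positive $y$.

*Concentration.* Put $Y=B^{-1}+G/\sqrt r$, so that $q(z_0,1)=\det B\,\det Y$. Let $\sigma_j$ be the singular values of $Y$, and set

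$$
\Phi=\sum_j\log\max(\sigma_j,r^{-1/4}).
$$

This function is $r^{1/4}$-Lipschitz in $G$. Gaussian concentration gives $\mathbb Ee^{2\Phi}\le\exp(2\mathbb E\Phi+2\sqrt r)$ and $\Phi=\mathbb E\Phi+O_P(r^{1/4})$. Since $|\det Y|\le e^\Phi$,

$$
\log|\det B|+\Phi\ge c_1r-o_P(r).
\tag{13}
$$

*Small singular values.* Let $\mathcal K(y)$ be the number of $\sigma_j\le y$, for $y\le r^{-1/4}$. If $\mathcal K(y)\ge1$, some column of $Y$ is within $\sqrt r\,y$ of the span of the others. Hence $\mathbb P(\mathcal K(y)\ge1)\le r^2y$.

For a second bound, delete $k=\lceil ry\rceil+1$ columns. The sum of the inverse squared singular values of the remaining matrix equals $\sum_j\operatorname{dist}_j^{-2}$. Here $\operatorname{dist}_j$ is the distance from column $j$ to the span of the other remaining columns [19]. Each $r\operatorname{dist}_j^2$ stochastically dominates $\chi^2_{k+1}$. By interlacing,

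$$
\mathbb E\mathcal K(y)\le k+\frac{r^2y^2}{k-1}\le2ry+2 .
$$

Combining the two bounds gives

$$
\mathbb E\big[\Phi-\log|\det Y|\big]=\int_0^{r^{-1/4}}\mathbb E\mathcal K(y)\,\frac{dy}y
\le\int_0^{r^{-1/4}}\min(r^3y,\,2ry+2)\,\frac{dy}y=o(r).
$$

With (13), this yields $\log|q(z_0,1)|\ge c_1r-o_P(r)$. Also, $\min_j\sigma_j\ge r^{-5/2}$ w.h.p., and $M-z_0=\Sigma^{1/2}Y\Lambda^{1/2}$. Replacing $M$ by $\tilde M$ therefore changes each singular value of $M-z_0$ by a factor $1+o(1)$.

*An unstable eigenvalue.* Define

$$
\varphi(z)=\frac1r\log\left|\frac{\det(\tilde M-z)}{\det(t\Lambda-z)}\right| .
$$

We have shown that $\varphi(z_0)\ge c_1/2$ w.h.p. On a fixed disc far enough to the left, $\|B(z)\|_F^2\le r/4$, and w.h.p. $\|(M-z)^{-1}\|\le1$. By Lemma 2, $\varphi\to0$ in probability, uniformly on a smaller disc.

Suppose that (i) fails. Along a subsequence, we can then choose realizations with these two properties, with $\|\tilde M\|$ bounded, and with no eigenvalue in $\{\operatorname{Re}z<0\}$. The corresponding functions $\varphi$ are harmonic and locally uniformly bounded on that half-plane. A further subsequence converges to a harmonic function that vanishes on a disc and is positive at $z_0$. This is impossible. ∎

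## Appendix 2: Proof of Proposition 1

Take $x^*=0$. Condition on an entire index sequence satisfying Lemma 1(i). The weights, $J_s$ and $\Gamma_s$ are then deterministic and bounded. Let $\mathcal F_s$ be generated by the noise before step $s$. Constants may depend on the design and the indices.

### A. Removing momentum and sampling

Work in one coordinate, with inner products taken over clients. Set

$$
b_s=\frac{\beta_1}{(1-\beta_1)N}\langle\omega_s,\Pi_sm_{s-1}\rangle .
$$

By (1), $\omega_s=(1-\beta_1)\eta_s+\beta_1\Pi_{s+1}\omega_{s+1}$. Since $\Pi_{s+1}$ is symmetric,

$$
\tfrac1N\langle\eta_s,m_s\rangle+b_{s+1}=\tfrac1N\langle\omega_s,g_s\rangle+b_s .
$$

Put $z_s=\bar x_s-\alpha_sb_s$, which plays the role of the auxiliary sequence in [1]. The updates are bounded, so $x_{s,i}-z_s=O(\alpha_s)$. It follows that

$$
z_{s+1}=z_s-\alpha_s\big(J_sz_s+\zeta_s+O(\|z_s\|^2+s^{-p})\big),
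$$

where

$$
\zeta_s=\frac1N\sum_i\omega_{s,i}\odot\big(g_{s,i}-\mathbb E[g_{s,i}\mid\mathcal F_s]\big).
$$

This noise is bounded, and its conditional covariance is $\Gamma_s/N+O(\|z_s\|+\alpha_s)$.

Let $R_s=\sum_{u\ge s}\alpha_u(J_u-J)$. Summation by parts and Lemma 1(i) give $\|R_s\|=O(\kappa_s)$, where $\kappa_s=s^{1/2-p}\log s$. Put $y_s=(I-R_s)z_s$ and $\zeta_s'=(I-R_{s+1})\zeta_s$. Since $R_s-R_{s+1}=\alpha_s(J_s-J)$, for large $s$ we get

$$
y_{s+1}=y_s-\alpha_s(Jy_s+\zeta'_s+e_s),\qquad
\|e_s\|\le C\big(\kappa_s\|y_s\|+\|y_s\|^2+s^{-p}\big).
\tag{14}
$$

These bounds are uniform in $\alpha\le1$. Also, $y_s\to0$ if and only if $\bar x_s\to0$.

### B. The repelling case

Let $P_-$ and $P_+$ be the spectral projections of $J$ for negative and positive real parts. Solve the Lyapunov equation on each of the two invariant subspaces. This gives positive semidefinite forms $Q_-$ and $Q_+$, positive definite in $P_-y$ and $P_+y$ respectively, with

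$$
-2y^\top Q_-Jy=\|P_-y\|^2,\qquad 2y^\top Q_+Jy=\|P_+y\|^2 .
$$

We have $P_-\Gamma P_-^\top\ne0$. Otherwise (2) would give $P_-J=0$, although $J$ is invertible and $P_-\neq0$. So for small $\lambda>0$, the matrix $Q=Q_--\lambda Q_+$ satisfies

$$
-2y^\top QJy\ge c_2\|y\|^2,\qquad \operatorname{tr}(Q\Gamma)>0,
$$

for some $c_2>0$.

Set $Z_s=y_s^\top Qy_s/\alpha_s$. Since $p<1$, we have $1/\alpha_{s+1}-1/\alpha_s\to0$. On the event $y_s\to0$, equation (14) gives

$$
Z_{s+1}-Z_s\ge c_2\|y_s\|^2+\frac{\alpha_s}N\operatorname{tr}(Q\Gamma_s)+\chi_s-o(\|y_s\|^2+\alpha_s),
$$

where

$$
\chi_s=-2y_s^\top Q\zeta_s'+\alpha_s\big(\zeta_s'^\top Q\zeta_s'-\mathbb E[\zeta_s'^\top Q\zeta_s'\mid\mathcal F_s]\big).
$$

Let $T_S=\sum_{s<S}(\|y_s\|^2+\alpha_s)$, which tends to infinity. The martingale differences $\chi_s$ satisfy $\chi_s^2\le C(T_{s+1}-T_s)$. The martingale strong law gives $\sum_{s<S}\chi_s=o(T_S)$. By Lemma 1(i), the $\alpha_s$-weighted average of $\Gamma_s$ tends to $\Gamma$.

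Hence, almost surely on this event, $Z_S\ge c_3T_S$ for some $c_3>0$ and all large $S$. This gives $\|y_S\|^2\ge c_4\alpha_ST_S$ with $c_4>0$, so $T_{S+1}\ge(1+c_4\alpha_S)T_S$. Then $T_S$ grows faster than every power of $S$, and $\|y_S\|\to\infty$. This contradicts $y_s\to0$, so the event has probability zero.

### C. The attracting case

Let $P\succ0$ solve $J^\top P+PJ=I$, and put $\mathcal V_s=y_s^\top Py_s$. By (14), there are $s_0$, $c_5>0$ and a ball $\mathcal B$ around $0$ such that

$$
\mathbb E[\mathcal V_{s+1}\mid\mathcal F_s]\le(1-c_5\alpha_s)\mathcal V_s+C\alpha_ss^{-p}
\qquad\text{if }s\ge s_0\text{ and }y_s\in\mathcal B .
\tag{15}
$$

We have $\sum_s\alpha_ss^{-p}=O(\alpha)$. Also, $y_{s_0}\to0$ uniformly as $(\alpha,x_1)\to(0,0)$. By the supermartingale maximal inequality, the probability of leaving $\mathcal B$ after time $s_0$ tends to zero. If the process never leaves, the Robbins–Siegmund theorem [22] gives $y_s\to0$. Dominated convergence over the indices proves the first condition for attraction.

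For the limit law, fix $s_1\ge s_0$. Let $\mathcal E_s$ be the event that $y_u\in\mathcal B$ for all $s_1\le u\le s$. Induction in (15) gives

$$
\mathbb E\big[\|y_s\|^2\mathbf 1_{\mathcal E_s}\big]=O(s^{-p}).
$$

Summing (14) from $s_1$ to $S$ gives

$$
J\sum_sy_s=\sum_s\frac{y_s-y_{s+1}}{\alpha_s}-\sum_se_s-\sum_s\zeta_s' .
$$

On $\mathcal E_\infty$, we bound the terms as follows.

- Summation by parts shows that the first sum on the right is $O_P(S^{p/2})$.
- Since $p>2/3$, we have $\sum_s(\kappa_ss^{-p/2}+s^{-p})=o(\sqrt S)$. So $\sum_se_s$ and $\sum_s(\bar x_s-y_s)$ are $o_P(\sqrt S)$.
- Let $\zeta_s^0=\frac1N\sum_i(\omega_{s,i}\odot a_i^s)\operatorname{sign}(-\xi_{s,i})$. Then $(\zeta_s'-\zeta^0_s)\mathbf 1_{\mathcal E_s}$ is a martingale difference whose second moment tends to zero. Its sum is $o_P(\sqrt S)$.

As $s_1$ increases, the events $\mathcal E_\infty$ cover the event of convergence. On that event, therefore,

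$$
\sqrt S\,\hat x_S=-J^{-1}S^{-1/2}\sum_{s\le S}\zeta_s^0+o_P(1).
$$

The $\zeta_s^0$ are independent, centered and bounded, and their average covariance tends to $\Gamma/N$. Their normalized sum converges to $\mathcal N(0,\Gamma/N)$. It is asymptotically independent of each $\mathcal F_u$, and hence of every fixed event.

Conditionally on convergence, $\sqrt S\,\hat x_S$ thus tends in law to $\mathcal N(0,J^{-1}\Gamma J^{-\top}/N)$. This limit does not depend on the indices. The expansion $f(x)-f(0)=\frac12x^\top\hat Hx+o(\|x\|^2)$ gives the stated risk. ∎

## Appendix 3: Proof of Theorem 2

Take $x^*=0$. For coordinate $j$, let $v^{\max}_j$ be the larger of $\epsilon^2$ and the largest squared entry of $A^j$. Every local $\hat v$ lies between the last broadcast value and $v_j^{\max}$.

Suppose that $v_j^{\max}>\epsilon^2$. In each round, with probability at least $1/n$, the client holding the largest entry draws it at its first step. The gap between the broadcast value and $v_j^{\max}$ is then multiplied by at most $1-(1-\beta_2)/N$. The gap never increases.

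Hence all clients' rates converge to $D=\operatorname{diag}(v^{\max})^{-1/2}$ geometrically, both in mean and almost surely. The weights (1) do so as well.

Let $\bar m_s$ be the average momentum, and put

$$
z_s=\bar x_s-\frac{\alpha_s\beta_1}{1-\beta_1}D\bar m_{s-1},\qquad \mathcal V_s=z_s^\top D^{-1}z_s .
$$

Then $z_{s+1}=z_s-\alpha_sD\,\frac1N\sum_ig_{s,i}+e'_s$, where the errors are bounded and $\sum_s\mathbb E\|e_s'\|<\infty$. Also, $x_{s,i}-z_s=O(\alpha_s)$. Conditioning on all draws before step $s$ gives

$$
\mathbb E[\mathcal V_{s+1}\mid\text{past}]\le(1+\varepsilon_s)\mathcal V_s-2\alpha_s\langle z_s,\nabla f(z_s)\rangle+\varepsilon_s,
$$

with $\sum_s\varepsilon_s<\infty$ almost surely. By [22], $\mathcal V_s$ converges and $\sum_s\alpha_s\langle z_s,\nabla f(z_s)\rangle<\infty$. Since $A$ has rank $d$, we have $\langle z,\nabla f(z)\rangle>0$ for $z\ne0$. As $\sum_s\alpha_s=\infty$, the limit of $\mathcal V_s$ is zero.

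Finally, the conclusion of Lemma 1(i) holds with $J=D\hat H$ and $\Gamma=D\hat HD$. The eigenvalues of $D\hat H$ are positive, so the proof of Proposition 1 applies. Since $J^{-1}\Gamma J^{-\top}=\hat H^{-1}$, the risk is $d/(2N)$. ∎
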